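# How Far Can Decorrelation Go? A Sharp Threshold for Feature-distributed Sparse Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature-distributed estimators such as DDAC-SpAM multiply the response and the spline basis by a decorrelation matrix, after which each machine selects variables on its own. We determine when a suitable matrix exists. The answer is a single number $n_*$, the squared Mahalanobis–Wasserstein distance from the covariance of the basis to the block-diagonal matrices. For designs with short-range dependence, selection undergoes a sharp transition at $n=n_*$. Above it, an explicit resolvent matrix makes the distributed estimator sparsistent. Below it, every decorrelation matrix and every set of penalties computed from the design fail, even for one active component of constant size and no noise. For paired covariates we also find the exact limit of the smallest attainable correlation. The threshold can stay proportional to the number of covariates as the spline dimension grows, while the usual decorrelation matrix degenerates to a multiple of the identity.

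*Keywords:* Additive model; Decorrelation; Feature space partition; Lower bound; Phase transition; Variable selection.

## 1 Introduction

When the features of a data set are stored on different machines, each machine sees a misspecified model. An irrelevant feature is then selected if it is correlated with an important feature stored elsewhere. One remedy is to multiply the regression equation on the left by a matrix $F$. This preserves the coefficients and may remove the correlation.

He et al. (2022) developed this approach, under the name DDAC-SpAM, for the sparse additive model
$$y_i=\sum_{j=1}^p f_j(x_{ij})+\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$
They expand each component in $d$ splines, form the $n\times pd$ basis matrix $\Psi$, and take $F=(\Psi\Psi^{\mathsf T})^{-1/2}$ or a ridge version of it. They prove sparsistency, that is, consistent recovery of the active set, without an irrepresentable condition. Their theory assumes instead that $F\Psi$ is uniformly distributed on a Stiefel manifold. This presupposes that decorrelation has succeeded. It leaves open which designs can be decorrelated, and whether another $F$ could do better.

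Earlier work mostly concerns particular matrices. Jia and Rohe (2015) studied the same $F$ for the lasso, and Wang et al. (2016) used it in distributed linear regression. Wauthier et al. (2013) compared several preconditioners, and Elad (2007) reduced coherence by numerical optimization. The lower bounds of Kelner et al. (2021) concern multiplication on the right. Nouraie and Muller (2026) describe the trade-offs of exact decorrelation when $p<n$. To our knowledge, no threshold valid over all left multiplications was known for $pd>n$.

In this work, we identify that threshold, which we call the decorrelation number $n_*$. For example, if the covariates form independent pairs with canonical correlations $\varrho_1,\varrho_2,\dots$, then
$$n_*=\frac p2\sum_a\Big(1-\sqrt{1-\varrho_a^2}\Big).\tag{2}$$
For a Gaussian copula with correlation $0.5$, this tends to about $0.088p$ as $d\to\infty$. Thus some decorrelation matrix gives sparsistency when $p=11n$, and none does when $p=12n$. The usual matrix fails in both cases.

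The closest mathematical results are for Gaussian data. Belinschi et al. (2012) described the reduced density matrices of a Haar-distributed subspace of a tensor product. In our terms, this gives the attainable *average* within-group Gram matrix of a complex Gaussian design with identical independent groups of fixed size. Montanari and Zhou (2022) found the Wasserstein radius of the one-dimensional projections of a Gaussian point cloud. Selection in (1) requires non-Gaussian rows, a general covariance, growing blocks and simultaneous control of all blocks. Our lower bound adapts the barrier idea of Batson et al. (2012) and Srivastava and Vershynin (2013) to Gaussian elimination. Our upper bound uses the resolvent method of Silverstein and Bai (1995), in the anisotropic form familiar from Knowles and Yin (2017).

Section 2 sets up the model, and Section 3 defines $n_*$ and the new matrix. Section 4 states the results, Section 5 evaluates $n_*$ in examples, and Section 6 discusses limitations. The proofs are in the supplementary material.

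We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{L^r}$ for the moment norm, and $\langle A,B\rangle=\operatorname{tr}(A^{\mathsf T}B)$. The positive constants $c,C$ do not depend on $n,p,d$ and may change between lines.

## 2 Sparse Additive Model and Local Fits

The rows of $X=(x_{ij})$ are i.i.d., and $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$, with $\sigma\ge0$ fixed. For each $j$, let $\{\psi_{ja}\}_{a\ge1}$ be an orthonormal basis of the mean-zero square-integrable functions of $x_{ij}$. Orthonormalized cubic splines on successively refined knots are one choice.

Let $\mathcal F(s,\rho)$, $0<\rho\le1$, be the class of regression functions whose active set $S=\{j:f_j\ne0\}$ has at most $s$ elements and for which
$$f_j=\sum_a\beta_{ja}\psi_{ja},\qquad \sum_a a^4\beta_{ja}^2\le1,\qquad \sum_a\beta_{ja}^2\ge\rho^2,\qquad j\in S.$$

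Let $\Psi_j$ be the $n\times d$ matrix with columns $\Psi_{ja}=(\psi_{ja}(x_{ij}))_{i\le n}$. Put $\Psi=(\Psi_1,\dots,\Psi_p)$ and $N=pd$. The covariance $\Sigma$ of a row of $\Psi$ is assumed invertible. It has $d\times d$ blocks $\Sigma_{jk}$, with $\Sigma_{jj}=I$. The whitened design is $Z=\Psi\Sigma^{-1/2}$, with rows $z_i^{\mathsf T}$.

The variables are divided into sets $I_1,\dots,I_m$. Given a matrix $F$ with $n$ columns and penalties $\lambda_j\ge0$, machine $l$ minimizes
$$\frac1{2n}\Big\|FY-\sum_{j\in I_l}F\Psi_j\beta_j\Big\|^2+\sum_{j\in I_l}\frac{\lambda_j}{\sqrt n}\|F\Psi_j\beta_j\|.\tag{3}$$
The selected set is $\hat S=\{j:F\Psi_j\hat\beta_j\ne0\}$. This is the selection step of DDAC-SpAM with $F$ left free.

**Definition 1.** A *decorrelation scheme* chooses $F,\lambda_1,\dots,\lambda_p$ as arbitrary measurable functions of $X$, the partition and independent randomness. It may use the law of $X$, but not $Y$. It is *sparsistent* on $\mathcal F(s,\rho)$ if $\sup_{f\in\mathcal F(s,\rho)}\mathrm P(\hat S\ne S)\to0$.

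## 3 Decorrelation Number and Resolvent Decorrelation

Suppose we want $\Psi^{\mathsf T}F^{\mathsf T}F\Psi/n$ to resemble a target $T\succeq0$. Put
$$B=\Sigma^{-1/2}T\Sigma^{-1/2},\qquad \operatorname{cost}(T)=\|I-B^{1/2}\|_F^2.$$
The cost is convex in $T$. It is the squared Wasserstein distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,T)$ in the Mahalanobis metric of $\Sigma$.

**Definition 2.** A *target cone* is a closed convex cone $\mathcal C$ of positive semidefinite matrices that contains a positive definite one. Set $n_*(\Sigma,\mathcal C)=\min_{T\in\mathcal C}\operatorname{cost}(T)$. The *decorrelation number* $n_*=n_*(\Sigma)$ is this minimum for the cone of block-diagonal matrices.

The next construction reaches any well-conditioned target whose cost is below the sample size.

**Algorithm 1 (Resolvent decorrelation).**

*Input:* $\Psi,\Sigma,T$ and constants $\delta\in(0,1)$, $\kappa_1\ge1$, such that $\kappa_1^{-1}I\preceq B\preceq\kappa_1I$ and $\operatorname{cost}(T)\le(1-\delta)n$.

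1. Choose $\vartheta\in(0,\pi/2)$ with $\sin^2\vartheta=\delta/(2\kappa_1)$, and put $\omega=e^{\mathrm i\vartheta}$.
2. Put $A=(B^{-1}-\sin^2\vartheta\,I)^{1/2}-\cos\vartheta\,I$.
3. Put $\zeta=n^{-1}\operatorname{tr}\{A(I+\omega A)^{-1}\}-\omega^{-1}$.
4. Compute $G=(ZAZ^{\mathsf T}/n-\zeta I)^{-1}$.

*Output:* $F=(\operatorname{Im}G/\sin\vartheta)^{1/2}$.

**Remark 1.** The bound on the cost implies $\operatorname{Im}\zeta>0$, so $F$ is real and positive definite (Lemma S.5). The matrix $A$ is generally indefinite.

## 4 Theoretical Results

**Condition 1.** $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ for a constant $\kappa$.

Under Condition 1, $n_*\asymp\sum_{j\ne k}\|\Sigma_{jk}\|_F^2$ by Lemma S.3. Up to constants, the decorrelation number is the total squared correlation between blocks.

**Condition 2.** For each truncation size $d$ there is $K=K_d\ge1$, not depending on $n$ or $p$, such that for all symmetric $H$ and $t>0$,
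$$\mathrm P\big(|z_1^{\mathsf T}Hz_1-\operatorname{tr}H|>t\big)\le2\exp\Big\{-\min\Big(\frac{t^2}{K^2\|H\|_F^2},\frac t{K\|H\|}\Big)\Big\}.$$

**Condition 3.** With $r_n=d+\log p+\log^2n$ and $\mu_n=K_d\sqrt{r_n/n}$, we have $d\to\infty$, $r_n=o(n^{1/3})$ and $\mu_n\to0$.

Let $\Sigma^{[d_0]}$ be $\Sigma$ with every off-diagonal entry that involves a basis function of index above $d_0$ replaced by zero.

**Condition 4.** $\max_j\sum_k\|\Sigma_{jk}\|=O(1)$ and $\lim_{d_0\to\infty}\limsup_n p^{-1}\|\Sigma-\Sigma^{[d_0]}\|_F^2=0$.

Condition 4 says that the dependence has short range and does not escape to high frequencies. With uniform marginals and cubic splines on dyadic knots, Conditions 1, 2 and 4 hold in both of the following cases, as verified in the supplement.

- **Grouped designs.** The covariates form i.i.d. groups of fixed size, with a joint density bounded away from zero and infinity. Here $K_d=O(d)$, so Condition 3 allows $d\asymp n^{1/5}$.
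- **Gaussian copulas.** The correlation matrix has bounded absolute row sums, and its eigenvalues are bounded away from zero. Here $K_d=O(d^3)$.

The first theorem holds for every covariance and for all $F$ simultaneously.

**Theorem 1.** *Assume Condition 2, and let $\mathcal C$ be a target cone. For each $\delta\in(0,1]$ there are $c,C$, depending only on $\delta$, with the following property. If $n_*(\Sigma,\mathcal C)\ge(1+\delta)n$ and $n\ge CK^2\log^2(2K)$, then*
$$\mathrm P\big(\Psi^{\mathsf T}F^{\mathsf T}F\Psi\in\mathcal C\ \text{ for some }F\ne0\big)\le\exp(-cn/K^2).$$

**Theorem 2.** *Assume Conditions 2 and 3. The output of Algorithm 1 satisfies $\|F\|\le C$ and, for large $n$,*
$$\mathrm P\Big(\max_{j,k}\|\Psi_j^{\mathsf T}F^2\Psi_k/n-T_{jk}\|\le C\mu_n\Big)\ge1-e^{-r_n}.$$

Knowledge of $\Sigma$ can be avoided by taking $F=\hat W^{1/2}$, where $\hat W$ solves the semidefinite program
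$$\min_{W\succeq0}\ \mu_n\|W\|+\max_{j\ne k}\|\Psi_j^{\mathsf T}W\Psi_k\|/n\quad\text{subject to}\quad\Psi_j^{\mathsf T}W\Psi_j\succeq nI\ \text{ for all }j.\tag{4}$$
If (4) is infeasible, take $F=I$. We can now state the main result.

**Theorem 3.** *Assume Conditions 1 and 2.*

*(a) Suppose $\limsup n_*/n<1$ and Condition 3 holds. Take $F$ from (4), or from Algorithm 1 with the optimal block-diagonal target. Take $\lambda_j=\lambda$, where $s(\mu_n+d^{-2})=o(\lambda)$ and $\lambda=o(\rho)$. This scheme is sparsistent on $\mathcal F(s,\rho)$ for every partition.*

*(b) Suppose $\liminf n_*/n>1$, $p=O(n_*)$, $d\to\infty$ and Condition 4 holds. Let the partition be random, with any two variables sharing a machine with probability at most $1/m\to0$. Then there are constants $\rho_0,c_0>0$ such that every decorrelation scheme satisfies*
$$\liminf_n\ \sup_{f\in\mathcal F(1,\rho_0)}\mathrm P(\hat S\ne S)\ge c_0.$$
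*This holds even if $\sigma=0$.*

When $p=O(n)$, the requirement $p=O(n_*)$ in (b) is automatic, and the transition is exactly at $n=n_*$. When $p\gg n$ and a fixed fraction of the variables have a correlated neighbor, so that $n_*\ge cp$, every scheme fails. The proof also shows that discarding a small, data-dependent set of variables does not help.

Next we find how much correlation survives below the threshold. Let $\operatorname{cor}(F)$ be the least $t\ge0$ such that
$$|\langle F\Psi_ju,F\Psi_kv\rangle|\le t\,\|F\Psi_ju\|\,\|F\Psi_kv\|\quad\text{for all }u,v\text{ and }j\ne k.$$

**Corollary 1.** *Let the covariates form i.i.d. pairs, each expanded in the same bases, whose nonlinear canonical correlations satisfy $\sum_a\varrho_a^2<\infty$. Assume Conditions 1–3 and $n/p\to\gamma\in(0,\infty)$. Then $\inf_{F\ne0}\operatorname{cor}(F)$ converges in probability to the least $t\ge0$ for which*
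$$h(t):=\frac12\sum_a\Big[1-\operatorname{sech}\big\{(\operatorname{artanh}\varrho_a-\operatorname{artanh}t)_+\big\}\Big]\le\gamma.$$

The last result concerns the usual matrix. The weight $\Theta$ allows for a nonorthonormal basis. For $\Theta=I$, its hypothesis reads $pd/n\to\infty$.

**Corollary 2.** *Assume Conditions 1–3. Let $F_0=(\Psi\Theta\Psi^{\mathsf T}+r_0I)^{-1/2}$, where $r_0\ge0$ and $\Theta\succeq0$ is nonrandom with $\operatorname{tr}\Theta/(n\|\Theta\|)\to\infty$. Then $F_0/\|F_0\|-I\to0$ in operator norm, in probability.*

*Suppose also that the partition is as in Theorem 3(b), and that $E\psi_{ja}(x_{1j})\psi_{ka'}(x_{1k})$ stays bounded away from zero for some $j\ne k$ and fixed $a,a'$. Then there is $\rho_0>0$ such that no scheme using $F_0$ is sparsistent on $\mathcal F(1,\rho_0)$.*

These results do not contradict He et al. (2022). They show that the assumptions of that paper exclude such designs.

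## 5 Examples

Let the covariates form $p/b$ i.i.d. exchangeable groups of size $b$, with a common basis. Let $\varrho_1,\dots,\varrho_d$ be the eigenvalues of $\Sigma_{jk}$ for two members of a group. Then
$$n_*=\frac pb\sum_{a=1}^dh_b(\varrho_a),\qquad h_b(\varrho)=\frac{(b-1)\big\{\sqrt{1+(b-1)\varrho}-\sqrt{1-\varrho}\big\}^2}{b\{1+(b-2)\varrho\}}.\tag{5}$$
On $[0,1)$, the function $h_b$ is increasing and less than one. We apply (5) to two simulation designs of He et al. (2022), both with $n=500$, $p=10{,}000$ and $d=5$.

**Example 1 (one common factor).** Their Example 4 has $X_j=(W_j+1.5U)/2.5$, where the $W_j$ and $U$ are independent and uniform. There is one group, so $n_*<5$. They report that decorrelation reduces the average number of false positives from $41.23$ to $0.01$.

**Example 2 (many local factors).** Their Example 3 uses a separate $U$ for each of $500$ groups of size $20$. The centered linear and quadratic functions have within-group correlations $9/13$ and $81/277$, and their cross-correlations vanish. Both are cubic splines, so eigenvalue interlacing gives
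$$n_*\ge500\{h_{20}(9/13)+h_{20}(81/277)\}\approx363+224=587>n.$$
The linear terms alone would be below the threshold, and the nonlinear terms carry the design across it. Here the reported false positives fall only from $4.67$ to $3.59$.

These comparisons are illustrations only. The theorems are not numerical statements at $n=500$, and Example 1 violates Condition 1 as $p$ grows.

## 6 Discussion

Within the divide, decorrelate and conquer framework, $n_*$ is the exact sample size needed to remove short-range dependence. The proofs also cover fixed $d$ when the components lie in the span of the basis, which includes the linear model.

Several questions remain open. We have not optimized the signal condition in Theorem 3(a). Theorem 3(b) does not cover penalties chosen from the response, although Theorem 1 applies to matrices chosen in any way. Finally, Algorithm 1 and program (4) use products of columns held on different machines. We do not know what can be attained from the local Gram matrices alone.

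## Supplementary Material

We first recall two published inequalities and prove Lemmas S.3–S.5. We then prove the results of Sections 4 and 5.

**Lemma S.1** (Adamczak, 2015). *Let $z$ have mean zero and identity covariance. Suppose $\mathrm P(|g(z)-Eg(z)|\ge t)\le2e^{-t^2/L^2}$ for every convex $1$-Lipschitz $g$ and all $t>0$. Then the inequality of Condition 2 holds with $K=CL^2$.*

**Lemma S.2** (Pinelis, 1994, Theorem 4.1). *For real or complex martingale differences $\Delta_i$ and $r\ge2$,*
$$\Big\|\sum_i\Delta_i\Big\|_{L^r}\le C\sqrt r\,\Big\|\sum_iE_{i-1}|\Delta_i|^2\Big\|_{L^{r/2}}^{1/2}+Cr\,\Big\|\max_i|\Delta_i|\Big\|_{L^r}.$$

For symmetric $A\succ-I$ and real $x$, define the potential
$$\Phi(A,x)=\operatorname{tr}\{A(I+A)^{-1}\}+x.$$

**Lemma S.3.** *(a) A minimizer $T$ of the cost over a target cone $\mathcal C$ exists and is positive definite. Put $A=B^{-1/2}-I$ and $H=\Sigma^{-1/2}A\Sigma^{-1/2}$. Then $\Phi(A,0)=n_*(\Sigma,\mathcal C)$, and $\langle H,T'\rangle\le0$ for all $T'\in\mathcal C$.*

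*(b) Under Condition 1, the optimal block-diagonal target $D$ satisfies $\kappa^{-3}I\preceq D\preceq\kappa^3I$. The corresponding $H$ has zero diagonal blocks, and*
$$H=D^{-1/2}(D^{-1/2}\Sigma D^{-1/2})^{-1/2}D^{-1/2}-\Sigma^{-1}.\tag{S.1}$$

*(c) If $\Sigma$ and $\Sigma'$ satisfy Condition 1, then $|\sqrt{n_*(\Sigma)}-\sqrt{n_*(\Sigma')}|\le C\|\Sigma-\Sigma'\|_F$. Moreover, $n_*\asymp\|\Sigma-I\|_F^2$.*

**Proof of Lemma S.3.** (a) The cost equals $N-2\operatorname{tr}B^{1/2}+\operatorname{tr}B$, which is continuous and coercive. Suppose $B$ is singular, and add $t$ times a positive definite member of the cone. Then $\operatorname{tr}B^{1/2}$ grows by at least a multiple of $\sqrt t$, while $\operatorname{tr}B$ grows linearly. So a minimizer is nonsingular.

The gradient in $B$ is $-A$, and first-order optimality gives $\langle H,T'\rangle\le0$. Optimality under rescaling gives $\operatorname{tr}B=\operatorname{tr}B^{1/2}$. The minimum is therefore $N-\operatorname{tr}B^{1/2}=\Phi(A,0)$.

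(b) Since $D\succ0$, it can be perturbed in every block-diagonal direction. Hence $H_{jj}=0$. The matrix $V=H+\Sigma^{-1}\succ0$ satisfies $VDV=\Sigma^{-1}$, so
$$(D^{1/2}VD^{1/2})^2=D^{1/2}\Sigma^{-1}D^{1/2}.$$
This proves (S.1). Operator monotonicity of the square root gives $\kappa^{-1/2}D^{-1/2}\preceq V\preceq\kappa^{1/2}D^{-1/2}$. The blocks $V_{jj}=(\Sigma^{-1})_{jj}$ have spectrum in $[\kappa^{-1},\kappa]$, and the bounds on $D$ follow.

(c) The square root of $\operatorname{cost}(D)$ is the Euclidean norm of $(1-\sigma_l^{-1/2})_l$, where the $\sigma_l\in[\kappa^{-4},\kappa^4]$ are the eigenvalues of $D^{-1/2}\Sigma D^{-1/2}$. By the Hoffman–Wielandt inequality, this is Lipschitz in $\Sigma$. Use the optimal $D$ of each covariance as a candidate for the other to obtain the first claim.

Taking $\Sigma'=I$ bounds $n_*$ from above. Conversely, $\operatorname{cost}(D)\ge c\|\Sigma-D\|_F^2\ge c\|\Sigma-I\|_F^2$. ∎

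**Lemma S.4.** *Assume Condition 2 and let $\delta\in(0,1]$. If $A\succ-I$, $\Phi(A,x)\ge(1+\delta)n$ and $n\ge CK^2\log^2(2K)$, then*
$$\mathrm P(ZAZ^{\mathsf T}+xI\succ0)\ge1-\exp(-cn/K^2).$$
*Here $c,C$ depend only on $\delta$.*

**Proof of Lemma S.4.** We perform Gaussian elimination one row at a time, and show that each row uses about one unit of potential. Put $\nu=\delta/10$. Consider a step that starts from a pair $(A,x)$ with potential at least $\nu n$ and uses a fresh row $z$.

*Rescaling.* For $t\in[0,1]$, put $M_t=tA(I+tA)^{-1}$ and $\varphi(t)=\operatorname{tr}M_t+tx$. Then $\varphi$ is concave, $\varphi(0)=0$, and
$$t\varphi'(t)=\varphi(t)-\|M_t\|_F^2.$$
At a maximizer $t$ we have $t>0$ and $\varphi'(t)\ge0$. Replacing $(A,x)$ by $(tA,tx)$ does not lower the potential or affect definiteness. We may therefore assume $\|M_1\|_F^2\le\Phi:=\varphi(1)$.

*Choice of the pivot.* For integers $0\le\ell\le L:=\lfloor\nu\Phi/K\rfloor$, let $t_\ell=1-\ell/\Phi$. Concavity and inspection of the eigenvalues give
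$$\varphi(t_\ell)\ge\Phi-\ell,\qquad M_{t_\ell}^2\preceq M_1^2,\qquad\|M_{t_\ell}\|\le\min(\sqrt\Phi,\Phi/\ell).$$
Let $\ell^*$ be the first such $\ell$ with $z^{\mathsf T}M_{t_\ell}z\ge\operatorname{tr}M_{t_\ell}-\nu\Phi$. If there is none, set $\ell^*=\infty$ and abort. Since $\nu\sqrt\Phi\ge K$, Condition 2 gives
$$\mathrm P(\ell^*>\ell)\le2\exp\{-\nu\max(\sqrt\Phi,\ell)/K\},\qquad0\le\ell\le L.\tag{S.2}$$

*Elimination.* If the step is not aborted, let $t=t_{\ell^*}$ and $M=M_t$. Then
$$w:=z^{\mathsf T}Mz+tx\ge(1-2\nu)\Phi>0.$$
Since $tA\succeq M$, the pivot $\pi=t(z^{\mathsf T}Az+x)$ is at least $w$. The Schur complement of this pivot in $t(ZAZ^{\mathsf T}+xI)$ has the original form on the remaining rows, with
$$A'=tA-t^2Azz^{\mathsf T}A/\pi,\qquad x'=tx.$$
The Sherman–Morrison formula gives
$$(I+A')^{-1}=(I+tA)^{-1}+Mzz^{\mathsf T}M/w\succ0.$$
Thus $A'\succ-I$. With $\xi=z^{\mathsf T}M_1^2z/\Phi$, taking traces gives
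$$\Phi(A',x')=\varphi(t)-\frac{z^{\mathsf T}M^2z}{w}\ge\Phi-\ell^*-\frac{\xi}{1-2\nu}.\tag{S.3}$$

*Total loss.* Take $\theta=c\nu/K^2$ with $c$ small. The matrix $M_1^2/\Phi$ is positive semidefinite with trace at most one. Hence Condition 2 gives, conditionally on earlier rows,
$$Ee^{\theta\xi}\le e^{\theta+CK^2\theta^2}\le e^{(1+\nu)\theta}.$$
For $\ell^\circ=\ell^*\mathbf 1\{\ell^*<\infty\}$, inequality (S.2) gives
$$Ee^{\theta\ell^\circ}\le1+4\theta\sum_{\ell\ge0}e^{\theta\ell-\nu(\sqrt\Phi+\ell)/(2K)}\le1+\frac{32\theta K}{\nu}e^{-\nu\sqrt\Phi/(2K)}\le e^{\nu\theta}.$$
The last step uses the lower bound on $n$.

Stop the process at an abort or when the potential falls below $\nu n$, and set later values of $\xi,\ell^\circ$ to zero. By Chernoff's bound, with probability at least $1-2e^{-\nu\theta n}$,
$$\sum\xi\le(1+2\nu)n,\qquad\sum\ell^\circ\le2\nu n.$$
By (S.3), the cumulative loss is then at most $(1+7\nu)n$, so the potential stays above $\nu n$. By (S.2) with $\ell=L$, an abort has probability at most $2n\exp\{-\nu^3n/(2K^2)\}$. Outside these events all $n$ pivots are positive. The lower bound on $n$ absorbs the prefactors. ∎

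**Lemma S.5.** *Assume Conditions 2 and 3, and put $r=6r_n$. In Algorithm 1, $\operatorname{Im}\zeta\ge c$. For large $n$ and every real unit vector $u$,*
$$\big\|u^{\mathsf T}(Z^{\mathsf T}F^2Z/n-B)u\big\|_{L^r}\le C\mu_n.$$

**Proof of Lemma S.5.** *Deterministic bounds.* Let $a,b$ be corresponding eigenvalues of $A,B$. Then $|1+\omega a|^2=1/b$, so
$$\operatorname{Im}\{\omega(I+\omega A)^{-1}\}=B\sin\vartheta.\tag{S.4}$$
Moreover,
$$|a|\sqrt b=\frac{|1-b|}{\sqrt{1-b\sin^2\vartheta}+\sqrt b\cos\vartheta}\le\frac{|1-\sqrt b|}{\sqrt{1-\delta/2}}.$$
Summing over the eigenvalues gives
$$\gamma_0:=\frac1n\sum\Big|\frac{\omega a}{1+\omega a}\Big|^2\le\frac{1-\delta}{1-\delta/2}\le1-\frac\delta2.\tag{S.5}$$
Hence $\eta:=\operatorname{Im}\zeta=(1-\gamma_0)\sin\vartheta\ge c$. Also $\|A\|\le C$ and $\|A\|_F^2\le Cn$.

*Removing one row.* Let $R=Z^{\mathsf T}GZ/n$. Define $R_i$ in the same way with row $i$ deleted, keeping the normalization $n$. Put
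$$V_i=A-AR_iA,\qquad q_i=z_i^{\mathsf T}V_iz_i/n,\qquad g_i=(q_i-\zeta)^{-1},\qquad v_i=(I-AR_i)u.$$
Since $\operatorname{Im}R_i\succeq0$, we have $\operatorname{Im}q_i\le0$ and $|g_i|\le1/\eta$. Block inversion gives
$$R-R_i=\frac{g_i}n(I-R_iA)z_iz_i^{\mathsf T}(I-AR_i),\qquad R=\frac1n\sum_ig_i(I-R_iA)z_iz_i^{\mathsf T}.\tag{S.6}$$

Let $\Gamma=(A^2+uu^{\mathsf T})/(1+\|A\|^2)$ and $\Lambda=1+\|Z\Gamma Z^{\mathsf T}\|/n$. For an integer $y\ge1$, apply Lemma S.4 to $yn$ rows and the pair $(-\Gamma/2,\operatorname{tr}\Gamma+2yn)$, whose potential is at least $2yn$. It gives $\mathrm P(\Lambda>Cy)\le e^{-cyn/K^2}$. As $r=o(n/K^2)$, we get $\|\Lambda\|_{L^{2r}}\le C$.

Let $\Lambda_i\le\Lambda$ be the version without row $i$. The resolvents have norm at most $1/\eta$, and $R_i$ has rank at most $n$. Therefore
$$\|v_i\|+\|V_i\|+n^{-1/2}\|V_i\|_F\le C\Lambda_i.\tag{S.7}$$

*Fluctuations.* Condition 2 implies, for any complex matrix $H$ and $k\ge2$,
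$$\|z_i^{\mathsf T}Hz_i-\operatorname{tr}H\|_{L^k}\le CK(\sqrt k\|H\|_F+k\|H\|).\tag{S.8}$$
Let $\phi$ be either $u^{\mathsf T}Ru$ or $\operatorname{tr}(ARA)/n$, and let $\phi_i$ be its version with $R_i$. By (S.6), $|\phi-\phi_i|$ is at most $|v_i^{\mathsf T}z_i|^2/(\eta n)$ in the first case and $\|V_iz_i\|^2/(\eta n^2)$ in the second. Given the other rows, its $L^k$ norm is thus at most $CKk\Lambda_i^2/n$.

The Doob differences of $\phi$ are $(E_i-E_{i-1})(\phi-\phi_i)$. Since $\log n\le r\le n^{1/3}$, Lemma S.2 gives
$$\|\phi-E\phi\|_{L^r}\le CK\big(\sqrt{r/n}+r^2n^{1/r}/n\big)\le C\mu_n.\tag{S.9}$$
The same bound follows for $\phi_1$. Together with (S.7) and (S.8), this gives $\|q_1-Eq_1\|_{L^r}\le C\mu_n$. Put $g=(Eq_1-\zeta)^{-1}$. Then $\operatorname{Im}g>0$, $|g|\le1/\eta$ and $\|g_1-g\|_{L^r}\le C\mu_n$.

*The mean.* For another real unit vector $u'$, let $\chi=(v_1^{\mathsf T}z_1)(z_1^{\mathsf T}u')$. We have $\|\chi\|_{L^1}\le C$ and $\|\chi\|_{L^2}\le CK$. By interpolation, $\|\chi\|_{L^{r/(r-1)}}\le CK^{2/r}\le C$.

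Write $\bar R=ER_1$. By (S.6),
$$\|ER-\bar R\|\le C/n,\qquad u^{\mathsf T}(ER)u'=E(g_1\chi),\qquad E\chi=u^{\mathsf T}(I-\bar RA)u'.$$
Hölder's inequality now yields $\|\bar R(I+gA)-gI\|\le C\mu_n$. Each eigenvalue $a$ satisfies $|1+ga|\ge\max(|g|\eta,\,1-|g|\|A\|)\ge c$. Hence
$$\|\bar R-g(I+gA)^{-1}\|\le C\mu_n.\tag{S.10}$$
Substitute this in $Eq_1=\operatorname{tr}(A-A\bar RA)/n$ and use $\|A\|_F^2\le Cn$. We obtain
$$\zeta':=\frac1n\sum\frac a{1+ga}-\frac1g=\zeta+O(\mu_n).$$

For large $n$, $\operatorname{Im}\zeta'>0$. Taking imaginary parts then shows that $n^{-1}\sum|ga/(1+ga)|^2<1$. Subtracting the definition of $\zeta$ gives
$$\zeta'-\zeta=\frac{g-\omega}{g\omega}\Big(1-\frac1n\sum\frac{ga}{1+ga}\cdot\frac{\omega a}{1+\omega a}\Big).$$
By (S.5) and the Cauchy–Schwarz inequality, the last factor has modulus at least $1-\sqrt{1-\delta/2}$. Thus $|g-\omega|\le C\mu_n$, and (S.10) holds with $\omega$ in place of $g$. Take imaginary parts and use (S.4) and (S.9). ∎

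**Proof of Theorem 1.** Take $A,H$ from Lemma S.3(a). By Lemma S.4, $\Psi H\Psi^{\mathsf T}=ZAZ^{\mathsf T}\succ0$ with the stated probability. On this event, every $F\ne0$ satisfies
$$\langle H,\Psi^{\mathsf T}F^{\mathsf T}F\Psi\rangle=\operatorname{tr}(F\Psi H\Psi^{\mathsf T}F^{\mathsf T})>0.$$
But $\langle H,\cdot\rangle\le0$ on $\mathcal C$. ∎

**Proof of Theorem 2.** We have $\|F\|^2\le1/(\eta\sin\vartheta)\le C$. A unit vector $\beta$ supported on two blocks has $\beta^{\mathsf T}\Sigma\beta\le2$. By Lemma S.5 and Markov's inequality,
$$|\beta^{\mathsf T}(\Psi^{\mathsf T}F^2\Psi/n-T)\beta|\le C\mu_n$$
with probability at least $1-e^{-6r_n}$. Take a union bound over $1/4$-nets of the unit spheres of all pairs of blocks. These nets have at most $p^29^{2d}\le e^{5r_n}$ points in total. ∎

**Proof of Theorem 3(a).** By Lemma S.3(b), Algorithm 1 applies to $T=D$ with $\kappa_1=\kappa^4$. By Theorem 2, with probability tending to one,
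$$\|F\|\le C,\qquad\Psi_j^{\mathsf T}F^2\Psi_j\succeq cnI,\qquad\|\Psi_j^{\mathsf T}F^2\Psi_k\|\le Cn\mu_n\quad(j\ne k).\tag{S.11}$$
A constant multiple of $F^2$ is then feasible for (4), with value $O(\mu_n)$. So $\hat W^{1/2}$ also satisfies (S.11).

Let $Q_j=F\Psi_j(\Psi_j^{\mathsf T}F^2\Psi_j)^{-1/2}$, so that $\mu:=\max_{j\ne k}\|Q_j^{\mathsf T}Q_k\|\le C\mu_n$. Let $\beta_j^*$ contain the first $d$ true coefficients, and define $\theta_j^*$ by $Q_j\theta_j^*=F\Psi_j\beta_j^*/\sqrt n$. For $j\in S$ we have $\|\theta_j^*\|\ge c(\rho-d^{-2})$.

By Markov's inequality, uniformly over the class, $\sum_{j\in S}\|\theta_j^*\|=O_P(s)$ and the truncation error has Euclidean norm $O_P(\sqrt n\,sd^{-2})$. Gaussian concentration gives $\max_k\|Q_k^{\mathsf T}F\varepsilon\|=O_P(\sqrt{r_n})$.

On machine $l$, write $FY/\sqrt n=\sum_{j\in S\cap I_l}Q_j\theta_j^*+e_l$. With probability tending to one, the preceding bounds give
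$$s\mu\le\tfrac14,\qquad\max_l\max_{k\in I_l}\|Q_k^{\mathsf T}e_l\|\le\lambda/4,\qquad\min_{j\in S}\|\theta_j^*\|>2\lambda.$$

We use the witness argument of Wainwright (2009). Let $\hat\theta$ minimize (3) over the blocks in $S\cap I_l$. Its stationarity conditions give
$$\max_j\|\hat\theta_j-\theta_j^*\|\le\frac{\lambda+\lambda/4}{1-1/4}=\frac{5\lambda}3.$$
Thus all these blocks are nonzero. For $k\in I_l\setminus S$, the product of $Q_k^{\mathsf T}$ with the residual has norm at most $5\lambda/12+\lambda/4<\lambda$. Hence $\hat\theta$ solves the full local problem. The strict inequality and the linear independence of the active columns make the solution unique. ∎

**Proof of Theorem 3(b).** *Reduction to finitely many basis functions.* Choose $\delta\in(0,1]$ so that $n':=\lfloor n_*/(1+3\delta)\rfloor\ge n$ for large $n$. Note that $p=O(n')$. For a set $J$ of variables, let $\Psi_J$ contain their first $d_0$ basis functions, and let $\Sigma_J$ be its covariance.

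Extend $\Sigma_J$ to an $N\times N$ matrix by the identity. This does not increase its decorrelation number, and the extension is within Frobenius distance
$$\|\Sigma-\Sigma^{[d_0]}\|_F+\kappa\sqrt{2d_0(p-|J|)}$$
of $\Sigma$. By Condition 4 and Lemma S.3(c), we can fix $d_0$ and then $\gamma_1>0$ so that, for large $n$,
$$n_*(\Sigma_J)\ge(1+2\delta)n'\quad\text{whenever }|J|\ge(1-\gamma_1)p.\tag{S.12}$$

*Separating matrices of short range.* Let $H_J$ be the matrix (S.1) for $\Sigma_J$, and fix a small $\nu>0$. In (S.1), approximate the inverse square root of $D^{-1/2}\Sigma_JD^{-1/2}$ and the inverse of $\Sigma_J$ by polynomials, uniformly on $[\kappa^{-4},\kappa^4]$. This gives a symmetric $H_J'$ with
$$\|H_J'-H_J\|\le\nu,\qquad\|(H_J')_{jk}\|\le\Gamma_{jk},\qquad\Gamma=C\,\big\{(\|\Sigma_{jk}\|)_{j,k\le p}\big\}^{L}.$$
Here $C$ and the matrix power $L$ depend only on $\nu$ and $\kappa$. The symmetric matrix $\Gamma$ does not depend on $J$. By Condition 4, its row sums are at most a constant $\bar\Gamma$.

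Put $H_J''=H_J'-3\nu I$ and $A_J''=\Sigma_J^{1/2}H_J''\Sigma_J^{1/2}$. Lemma S.3(b) gives $I+\Sigma_J^{1/2}H_J\Sigma_J^{1/2}\succeq\kappa^{-2}I$. So, for $\nu$ small enough, every $J$ in (S.12) satisfies $A_J''\succ-I$ and
$$\Phi(A_J'',0)\ge n_*(\Sigma_J)-8\kappa^5\nu pd_0\ge(1+\delta)n'.$$

A whitened subvector is the image of the whitened vector under a matrix with orthonormal rows. It therefore inherits Condition 2, with constant $K_{d_0}$. Apply Lemma S.4 with $n'$ rows and keep the first $n$. We get $\Psi_JH_J''\Psi_J^{\mathsf T}\succ0$ with probability at least $1-e^{-cn'}$.

There are at most $(e/\gamma)^{\gamma p}$ sets with $|J|\ge(1-\gamma)p$. For a small constant $\gamma\le\gamma_1$, a union bound shows that, with probability tending to one,
$$\Psi_JH_J''\Psi_J^{\mathsf T}\succ0\quad\text{for all }|J|\ge(1-\gamma)p.\tag{S.13}$$

*Correct selection forces decorrelation.* Set $\alpha=d_0^{-2}$, $\tau=\min\{1,\nu/(d_0\bar\Gamma)\}$ and $\rho_0=\tau\alpha$. Call $j$ *good* if $\hat S=\{j\}$ for each of the $4d_0$ responses
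$$\pm\alpha\Psi_{ja}+\varepsilon,\qquad\pm\tau\alpha\Psi_{ja}+\varepsilon,\qquad a\le d_0.$$
All these signals belong to $\mathcal F(1,\rho_0)$. We use the same $X$, $\varepsilon$, partition, $F$ and penalties for all of them.

Let $j,k$ be good variables on different machines, and let $P_k$ project onto the range of $F\Psi_k$. Variable $k$ is rejected under a strong signal at $j$ and selected under a weak signal at $k$. The optimality conditions of (3) therefore give, for all signs and all $a,a'\le d_0$,
$$\|P_kF(\pm\alpha\Psi_{ja}+\varepsilon)\|^2\le n\lambda_k^2<\|P_kF(\pm\tau\alpha\Psi_{ka'}+\varepsilon)\|^2.$$
Average each side over the two signs and cancel $\|P_kF\varepsilon\|^2$. This gives $\|P_kF\Psi_{ja}\|<\tau\|F\Psi_{ka'}\|$, and hence
$$|\langle F\Psi_{ja},F\Psi_{ka'}\rangle|\le\tau\|F\Psi_{ka'}\|^2.\tag{S.14}$$

*Conclusion.* Call $j$ *isolated* if the sum of $\Gamma_{jk}$ over the other variables $k$ on its machine is at most $\nu$. By Markov's inequality, the expected fraction of variables that are not isolated is at most $\bar\Gamma/(m\nu)\to0$.

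Let $J$ be the set of good isolated variables, and put $T=\Psi_J^{\mathsf T}F^{\mathsf T}F\Psi_J$. We split $\langle H_J',T\rangle$ into three parts.

- The diagonal blocks contribute at most $\nu\operatorname{tr}T$, because those of $H_J$ vanish.
- Distinct variables on the same machine contribute at most $\nu\operatorname{tr}T$, because $|\langle(H_J')_{jk},T_{jk}\rangle|\le\Gamma_{jk}(\operatorname{tr}T_{jj}+\operatorname{tr}T_{kk})/2$.
- Variables on different machines contribute at most $\tau d_0\bar\Gamma\operatorname{tr}T\le\nu\operatorname{tr}T$, by (S.14).

Thus $\operatorname{tr}(F\Psi_JH_J''\Psi_J^{\mathsf T}F^{\mathsf T})\le0$. If any variable is good, then $F\ne0$. On the event (S.13), it follows that $|J|<(1-\gamma)p$.

The expected number of variables that are not good is therefore at least $(\gamma-o(1))p$. So one of the $4d_0p$ fixed signals has failure probability at least $\gamma/(4d_0)-o(1)$. ∎

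**Proof of (5).** For positive $b_1,\dots,b_q$,
$$\min_{c\ge0}\sum_l\big(1-\sqrt{cb_l}\big)^2=q-\Big(\sum_l\sqrt{b_l}\Big)^2\Big/\sum_lb_l.\tag{S.15}$$
Diagonalize $\Sigma_{jk}$. The cost and the cone are invariant under permutations within a group, and under changing the sign of one eigenfunction throughout a group. By convexity, we may average a minimizer over these symmetries. It is then a scalar matrix on the $b$ copies of each eigenfunction.

On those copies, $\Sigma$ has the eigenvalue $1+(b-1)\varrho_a$ once and $1-\varrho_a$ with multiplicity $b-1$. Apply (S.15) to the reciprocals to obtain (5). With $y^2=(1-\varrho)/\{1+(b-1)\varrho\}$, we have $h_b=(b-1)(1-y)^2/(y^2+b-1)$. This gives the stated properties of $h_b$. ∎

**Proof of Corollary 1.** Let $\mathcal C_t$ consist of all $T\succeq0$ such that
$$2|u^{\mathsf T}T_{jk}v|\le t\,(u^{\mathsf T}T_{jj}u+v^{\mathsf T}T_{kk}v)\quad\text{for all }u,v\text{ and }j\ne k.$$
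This is a target cone, and $\operatorname{cor}(F)\le t$ exactly when $\Psi^{\mathsf T}F^{\mathsf T}F\Psi\in\mathcal C_t$.

Use canonical coordinates in each pair, with correlations $\varrho_a^{(d)}$. The preceding averaging argument reduces $T$ to $2\times2$ blocks with equal diagonal entries and correlation $t'\in[-t,t]$. By (S.15), the cost of such a block at its optimal scale is
$$1-\operatorname{sech}\big(\operatorname{artanh}\varrho_a^{(d)}-\operatorname{artanh}t'\big).$$
This is minimized at $t'=\min(t,\varrho_a^{(d)})$, and the resulting $B$ has spectrum in $[\kappa^{-2},\kappa^2]$. The case $t=0$ gives (2).

Since $\varrho_a^{(d)}\uparrow\varrho_a$, we have $n_*(\Sigma,\mathcal C_t)/p\to h(t)$. The function $h$ is continuous, and strictly decreasing while positive. For $t$ below the claimed limit, Theorem 1 excludes $\operatorname{cor}(F)\le t$. For $t$ above it, Theorem 2 gives $\operatorname{cor}(F)\le t+o_P(1)$. ∎

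**Proof of Corollary 2.** Scale $\Gamma=\Sigma^{1/2}\Theta\Sigma^{1/2}$ to have norm one. Its trace $q$ satisfies $q/n\to\infty$. Put $t=\sqrt{n/q}$.

Since $a/(1+a)\ge a-2a^2$ for $a\ge-1/2$, both pairs $(\pm t\Gamma,\mp tq+4n)$ have potential at least $2n$. By Lemma S.4, $\|Z\Gamma Z^{\mathsf T}-qI\|\le4\sqrt{nq}=o(q)$ with probability tending to one. This proves the first claim.

It follows that
$$\frac{\langle F_0\Psi_{ja},F_0\Psi_{ka'}\rangle}{\|F_0\Psi_{ka'}\|^2}=E\psi_{ja}(x_{1j})\psi_{ka'}(x_{1k})+o_P(1).$$
For small fixed $\tau$, this is incompatible with (S.14). The variables $j,k$ lie on different machines with probability tending to one. Hence one of the four signals used to derive (S.14) has failure probability at least $1/4-o(1)$. ∎

**Verification of the two designs in Section 4.** Orthonormalized cubic splines on dyadic knots satisfy $\sum_{a\le d}\psi_{ja}^2\le Cd$ and $\sum_{a\le d}(\psi_{ja}')^2\le Cd^3$.

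For grouped designs, the density bounds give Condition 1. They also make the cross-covariance operators Hilbert–Schmidt, which gives Condition 4. The row $z_1$ consists of independent subvectors of squared norm $O(d)$. Talagrand's (1995) convex distance inequality gives the hypothesis of Lemma S.1 with $L^2=O(d)$.

For a Gaussian copula with correlation matrix $\Omega$, the cross-covariance operators are diagonal in the Hermite basis, with eigenvalues $\Omega_{jk}^l$, $l\ge1$. By Schur's product theorem, the entrywise powers of $\Omega$ have spectrum in $[\lambda_{\min}(\Omega),\lambda_{\max}(\Omega)]$. This gives Condition 1.

Next, $\|\Sigma_{jk}\|\le|\Omega_{jk}|\le1-\lambda_{\min}(\Omega)$ for $j\ne k$. After division by $\Omega_{jk}$, the nonzero cross-covariance operators lie in a fixed compact set in Hilbert–Schmidt norm. This gives Condition 4. Finally, $z_1$ is an $O(d^{3/2})$-Lipschitz image of a standard Gaussian vector, so Gaussian concentration and Lemma S.1 give Condition 2. ∎

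## References

Adamczak, R. (2015). A note on the Hanson–Wright inequality for random vectors with dependencies. *Electron. Commun. Probab.* 20.

Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.

Belinschi, S., Collins, B. and Nechita, I. (2012). Eigenvectors and eigenvalues in a random subspace of a tensor product. *Invent. Math.* 190.

Elad, M. (2007). Optimized projections for compressed sensing. *IEEE Trans. Signal Process.* 55.

He, Y., Wu, R., Zhou, Y. and Feng, Y. (2022). DDAC-SpAM: A distributed algorithm for fitting high-dimensional sparse additive models with feature division and decorrelation. arXiv:2205.07932.

Jia, J. and Rohe, K. (2015). Preconditioning the Lasso for sign consistency. *Electron. J. Stat.* 9.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. *FOCS*.

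Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. *Probab. Theory Related Fields* 169.

Montanari, A. and Zhou, K. (2022). Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. arXiv:2206.06526.

Nouraie, M. and Muller, S. (2026). Decorrelation before variable selection: Left and right transforms and their trade-off. arXiv:2611.20420.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.

Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* 54.

Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* 41.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81.

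Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55.

Wang, X., Dunson, D. and Leng, C. (2016). DECOrrelated feature space partitioning for distributed sparse regression. *NeurIPS* 29.

Wauthier, F. L., Jojic, N. and Jordan, M. I. (2013). A comparative framework for preconditioned Lasso algorithms. *NeurIPS* 26.
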